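\documentclass[pre,preprint]{revtex4}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\BS{Bak-Sneppen }
\def\ord{{\cal O}}
\def\St{{\cal N}}

\begin{document}

\title{A dimension dichotomy for the computational complexity of the Bak-Sneppen model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The computational complexity of the probability distribution defined by the \BS model is shown to change between one and two dimensions. On a ring of $N$ sites started from any given configuration, the joint distribution function at time $T$ can be computed exactly in polylogarithmic parallel time, with a number of processors polynomial in $N$, $T$ and the input precision. Histories can be sampled equally fast, even when every final value is conditioned to lie in a given interval. The stationary distribution function can be computed equally fast to polynomially many digits. In every dimension $d\geq2$ the exact finite-time problem is \#P-hard, the stationary problem is NP-hard, and from suitably designed initial configurations even approximate sampling is P-hard. The last result applies to every method of generating histories. Finally, following the dynamics for a given noise sequence is shown to be P-complete in one dimension, which answers a question of Machta and Li. In every dimension this hardness persists, with probability tending to one, when the noise is random and the initial values may be chosen only within $\ord(N^{-1/2+\epsilon})$ of random ones.
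\end{abstract}

\maketitle

\section{Introduction}

In the \BS model~\cite{BaSn,PaMaBa} the smallest number on a lattice, together with its neighbors, is repeatedly replaced by fresh random numbers. This rule drives the system to a critical state. Its avalanches obey an exact hierarchy equation~\cite{Maslov}, and H\'enard~\cite{Henard}, completing a program of Meester and Znamenski~\cite{MeZn}, has recently identified the infinite-volume limit of the stationary state. Exact information about finite systems is scarcer. The stationary law has been worked out for rings of four and five sites~\cite{Schlemm}, and Run Time Statistics~\cite{Felici} follows a tree of histories that grows exponentially with time.

Machta and Li~\cite{MaLi} asked how complex \BS histories are, measuring complexity by the parallel time, or depth, needed to produce one. They gave numerical evidence that the depth is polylogarithmic when the initial values are uniformly random. They also proved that for $d>1$ it is P-complete to follow the standard dynamics from a given configuration with a given noise sequence, and they left $d=1$ open. They concluded that explicit initial conditions make the future harder to obtain.

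There is a gap between that conclusion and a P-completeness proof of this kind. The proof concerns one way of turning random numbers into histories, and it chooses those numbers adversarially. It does not exclude a different method that quickly produces the same distribution from the same initial configuration. The same gap separates the P-completeness of diffusion limited aggregation~\cite{MaGr96} from a statement about its depth. In this paper we close the gap for the \BS model by studying the distribution itself. Table~\ref{tab:results} lists the results.

\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{lll}
Task & $d=1$ & $d\geq2$\\ \hline
Exact probabilities from a given configuration & NC & \#P-hard\\
Sampling from a given configuration & polylog time & P-hard\\
Stationary probabilities, polynomially many digits & NC & NP-hard\\
Following a given noise sequence & P-complete & P-complete~\cite{MaLi}
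\end{tabular}
\end{ruledtabular}
\caption{Worst-case complexity of the \BS model. The probabilities are those of events that confine each site to an interval.}
\label{tab:results}
\end{table}

Thus explicit initial conditions do create depth for $d\geq2$, unless every polynomial-time computation has a fast randomized parallel algorithm. For $d=1$ they never do. There the average over all noise sequences can be computed exactly in polylogarithmic time, although following a single noise sequence is P-complete.

The one-dimensional algorithm starts from the hierarchy equation, which is known to close for the range of a one-dimensional avalanche~\cite{MDMZ}. We extend it to arbitrary initial configurations and to avalanches still in progress, and show that the resulting system can be solved in parallel. The lower bound meets an obstacle familiar from sandpiles~\cite{MoNi}: the obvious gadgets on the square lattice give only planar monotone circuits, which are easy. For the majority rule this obstacle was recently overcome by encoding signals in their timing~\cite{MoRi}. Here we use the model's own noise to build NOT gates. The complexity of exact probabilities has also been studied for bootstrap percolation with a random update order~\cite{AsMoRi}.

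\subsection*{Summary}
Section~\ref{sec:comp} collects what we need from complexity theory. Section~\ref{sec:model} defines the model and states the three theorems. They are proved in Secs.~\ref{sec:one}, \ref{sec:two} and \ref{sec:standard}, which can be read independently. Section~\ref{sec:conc} discusses their scope.

\section{Computational complexity}
\label{sec:comp}

We use the parallel random access machine; see Ref.~\onlinecite{GHR} for background. An algorithm is \emph{fast} if its time is polylogarithmic, and its number of processors polynomial, in the input length. NC is the class of problems with fast deterministic algorithms. It includes sorting, rational arithmetic, polynomial interpolation and graph reachability. BPNC is the corresponding randomized class with bounded error. A problem is P-hard if the circuit value problem (CVP) has a fast reduction to it. It is conjectured that P is contained in neither NC nor BPNC. A problem is \#P-hard if counting the satisfying assignments of a Boolean formula reduces to it in polynomial time.

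Lattice sizes, times and numbers of requested digits are written in unary, and rational numbers in binary. For exact sampling we allow processors to draw and compare uniform random real numbers.

An \emph{arithmetic circuit} will have nonnegative rational inputs and two-input sum and product gates. A \emph{parse tree} is obtained by starting at the output and recursively keeping one input of each sum gate and both inputs of each product gate. Its weight is the product of its leaves. The value of the circuit is the total weight of its parse trees.

\begin{lemma}
\label{lem:circuit}
Suppose that every parse tree of nonzero weight has at most $D$ nodes, where $D$ is polynomial in the input length. Then there are fast algorithms to compute the value of the circuit and, if it is positive, to draw a parse tree with probability proportional to its weight.
\end{lemma}

\begin{proof}
For $\ell\leq D$ let $V(g,\ell)$ be the total weight of the parse trees with $\ell$ nodes rooted at gate $g$. If $g$ has inputs $g'$ and $g''$, then $V(g,\ell)$ equals
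\[
V(g',\ell-1)+V(g'',\ell-1)\qquad\text{or}\qquad
\sum_{\ell'}V(g',\ell')V(g'',\ell-1-\ell')
\]
for a sum or product gate respectively. If $Q$ is a common denominator of the inputs, the numbers $Q^\ell V(g,\ell)$ are integers with polynomially many digits. These equations compute them by a circuit of formal degree at most $D$. A circuit of size $s$ and formal degree $D$ over a commutative semiring can be evaluated in $\ord(\log s\,\log sD)$ parallel arithmetic steps by polynomially many processors~\cite{VSBR,MRK}. Applying this modulo small primes and using Chinese remaindering gives every $V(g,\ell)$.

To sample, consider triples $(g,\ell,p)$, where $p\leq D$ is the position of a node in a depth-first listing of the tree. Independently for each triple with $V(g,\ell)>0$, choose one term of its equation with probability proportional to the value of that term. The choice determines the child triples. Choose the size $\ell$ at the output in proportion to $V$, and find the triples reachable from there. They have different positions, so their choices are independent. The product of the probabilities telescopes to the normalized weight of the tree.
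\end{proof}

\section{\BS model}
\label{sec:model}

The lattice is the $d$-dimensional torus of side $L\geq3$, with $N=L^d$ sites. Distance means graph distance. Let $\St=\{0,\pm e_1,\dots,\pm e_d\}$ and $\Delta=2d+1$. At time $t$ site $i$ holds a number $x_i(t)\in[0,1]$. Step $t$ \emph{selects} the site $s(t)$ with the smallest number, ties being broken by site index. It then \emph{renews} the sites of $s(t)+\St$,
\[
x_{s(t)+e}(t+1)=y_t(e),\qquad e\in\St .
\]
The numbers $y_t(e)$ form the \emph{noise}. Unless they are given as input, they are independent and uniform on $[0,1]$. The chain has a unique stationary law $\pi$, which is translation invariant~\cite{MeZn,Henard}.

An \emph{$f$-avalanche} from $j$ begins with a step that renews $j+\St$. It continues, looking only at the numbers it has itself written, for as long as the smallest one present is at most $f$. Its \emph{duration} is the number of steps. Its \emph{range} is the connected set of sites it renews.

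Avalanches have the following hierarchical structure (see Refs.~\onlinecite{Maslov,MeZn} and Proposition 2.1 of Ref.~\onlinecite{Henard}). Given the range and duration, the numbers left on the range are independent and uniform on $(f,1)$. Write $f=1-e^{-u}$ and let $u$ increase. Then each site of the current range, at rate one in $u$, attaches an independent avalanche from that site with the current threshold. Ranges are united and durations are added.

Given intervals $B_i$ with rational endpoints, let $B=\prod_iB_i$. We consider three problems.
\begin{itemize}
\item FINITE TIME PROBABILITY: given $L$, $T$, $B$ and an initial law, compute $\Pr[x(T)\in B]$ exactly. The initial values are independent. Each is either a given rational number or uniform on a given rational interval. The initial configuration is \emph{explicit} if all its values are given numbers.
\item STATIONARY PROBABILITY: given $L$, $B$ and $\beta$, compute $\pi(B)$ to within $2^{-\beta}$.
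\item STANDARD BAK SNEPPEN~\cite{MaLi}: given $x(0)$, the noise, a site $k$, a time $T$ and a bound $E$, decide whether $x_k(T)<E$.
\end{itemize}

\begin{theorem}
\label{thm:one}
Let $d=1$.
(a) FINITE TIME PROBABILITY is in NC.
(b) Whenever $\Pr[x(T)\in B]>0$, the history up to time $T$ conditioned on $x(T)\in B$ can be sampled exactly in expected polylogarithmic time with polynomially many processors.
(c) STATIONARY PROBABILITY is in NC.
\end{theorem}

\begin{theorem}
\label{thm:two}
Fix $d\geq2$.
(a) Given an explicit initial configuration, a site $k$ and a time $T$, it is P-hard to distinguish $\Pr[x_k(T)<1]\geq0.9$ from $\Pr[x_k(T)<1]\leq0.1$. Consequently, if a fast algorithm samples $x(T)$ to within total variation distance $1/4$ from every explicit initial configuration, then ${\rm P}\subseteq{\rm BPNC}$.
(b) FINITE TIME PROBABILITY is \#P-hard, even for explicit initial configurations.
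(c) STATIONARY PROBABILITY is NP-hard.
\end{theorem}

\begin{theorem}
\label{thm:three}
Fix $d\geq1$.
(a) STANDARD BAK SNEPPEN is P-complete.
(b) Let $0<\epsilon<1/6$, and let a configuration $x$ and the noise $y$ consist of independent uniform numbers. With probability tending to one as $N\to\infty$, the following holds for all NAND circuits with constant inputs and at most $N^\epsilon$ wires. Given the circuit, $x$ and $y$, a fast algorithm finds $k$, $T\leq N$, $E$ and a configuration $x'$ with
\[
\max_i|x'_i-x_i|\leq2N^{-1/2+\epsilon}
\]
such that the history started from $x'$ and driven by $y$ has $x_k(T)<E$ if and only if the circuit outputs TRUE.
\end{theorem}

\section{Parallel algorithms in one dimension}
\label{sec:one}

We first round the model to finitely many levels, in a way that can be undone exactly. We then build histories one level at a time. An \emph{arc} is a connected subset of the ring, possibly the whole ring. There are only $\ord(N^2)$ arcs. We may assume $T\geq1$.

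\subsection{Rounding}
\label{sec:round}

A history is determined by $n=N+3T$ numbers, the initial values and the noise. Cut $[0,1]$ at $0$, $1$ and all the values and endpoints in the input. The cut points and the open intervals between them are called \emph{classes}. The \emph{order type} of the $n$ numbers records the class of each and their order within each open class. It determines the selected sites and whether $x(T)\in B$. Given the classes, the numbers in an open class are independent and uniform on it.

Divide each open class into $M$ equal cells, and let each cut point be a cell. The \emph{level} of a number held at site $i$ is the pair (cell, $i$). Order the levels lexicographically and label them $m=1,2,\dots$. The \emph{rounded model} always selects the lowest level. Level $m$ can occur at only one site, denoted $k(m)$, so there are no ties. Let $P_M$ and $P$ be the probabilities of $x(T)\in B$ in the rounded and original models.

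The rounded history is determined by the classes and by the weak ordering of the cells within each open class. A given weak ordering of $r$ numbers with $j$ distinct values has probability $\binom{M}{j}M^{-r}$. This is a polynomial in $1/M$ of degree at most $r$. Its constant term is $1/r!$ if $j=r$ and zero otherwise. When all the orderings are strict, the two models agree. Therefore
\begin{equation}
\label{eq:interp}
P_M\text{ is a polynomial in $1/M$ of degree at most $n$, with constant term $P$.}
\end{equation}

In the rounded model, let $\mu_i$ be the law of the level of a fresh number at site $i$, and $\nu_i$ the law of its initial level. We write $\mu_i[m]$ for the probability of level $m$, and $\mu_i[{>}m]$ for the probability of a higher level. We write $\mu_i[B,{>}m]$ for the probability of a higher level whose cell lies in $B_i$. The same notation applies to $\nu_i$. An $m$-avalanche continues as long as one of its own levels is at most $m$. In particular a $0$-avalanche is a single step.

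\subsection{Equations for avalanches}

Durations are recorded by powers of a variable $z$, and $[z^S]$ extracts a coefficient. In every formula at level $m$ we put $k=k(m)$, and $I$ and $J$ denote arcs. Let
\[
g_m(I,J)=\mu_k[m]\prod_{i\in I\cap J,\ i\neq k}\mu_i[{>}m].
\]
For an arc $U$, let $a_0(j,U)$ be $z$ if $U=j+\St$ and zero otherwise. Let $c_0(j,U)=a_0(j,U)\prod_{i\in U}\mu_i[B,{>}0]$. For $m\geq1$ define
\begin{align}
a_m(j,U)&=a_{m-1}(j,U)+\sum_{\substack{I\cup J=U\\k\in I\cap J}}a_{m-1}(j,I)\,g_m(I,J)\,a_m(k,J),
\label{eq:a}\\
c_m(j,U)&=c_{m-1}(j,U)+\sum_{\substack{I\cup J=U\\k\in I\cap J}}a_{m-1}(j,I)\,g_m(I,J)\,c_m(k,J)\prod_{i\in I\setminus J}\mu_i[B,{>}m].
\label{eq:c}
\end{align}
Since $a_{m-1}$ has no constant term, these equations determine the coefficients successively. Equation~(\ref{eq:a}) is a discrete form of the hierarchy equation~\cite{Maslov,MDMZ}.

\begin{lemma}
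\label{lem:aval}
Consider an $m$-avalanche from $j$, and let $S\geq1$.
(i) The probability that it has duration $S$ and range $U$, and leaves given levels $v_i>m$ on $U$, is $[z^S]a_m(j,U)\prod_{i\in U}\mu_i[v_i]$.
(ii) The probability that it lasts at least $S$ steps, that these steps renew exactly $U$, and that each $i\in U$ then holds a number in $B_i$, is $[z^S]c_m(j,U)$.
\end{lemma}

\begin{proof}
We use induction on $m$ and then on $S$. The case $m=0$ is immediate.

(i) An $m$-avalanche begins with an $(m-1)$-avalanche, with some range $I$. If this leaves no level $m$, the $m$-avalanche is over, which gives the first term of Eq.~(\ref{eq:a}). Otherwise site $k\in I$ holds level $m$ and every other site of $I$ holds a higher level. What follows is then an independent $m$-avalanche from $k$, with some range $J$ and duration less than $S$. Apply the induction hypothesis to both parts. The level at $k$ and the sum over the overwritten levels on $I\cap J$ give $g_m(I,J)$. The factors $\mu_i[v_i]$ come from the first part on $I\setminus J$ and from the second part on $J$.

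(ii) If the $(m-1)$-avalanche lasts at least $S$ steps, we obtain the first term of Eq.~(\ref{eq:c}). Otherwise it must leave level $m$ at $k$, and the remaining steps are the beginning of an $m$-avalanche from $k$. The levels on $I\setminus J$ survive, so they must exceed $m$ and satisfy the constraints $B_i$.
\end{proof}

\subsection{Equations for arbitrary initial conditions}

\emph{Relaxation to level $m$} means running the rounded model from its initial law until all levels exceed $m$. For any set $D$ of sites, let $\omega_i^D$ be $\mu_i$ if $i\in D$ and $\nu_i$ otherwise. Put
\[
h_m(D,J)=\omega^D_k[m]\prod_{i\in J,\ i\neq k}\omega^D_i[{>}m].
\]
For an arbitrary set $U$, let $b_0(U)$ be one if $U$ is empty and zero otherwise, and define
\begin{equation}
\label{eq:b}
b_m(U)=b_{m-1}(U)+\sum_{J\ni k}\ \sum_{D:\,D\cup J=U}b_{m-1}(D)\,h_m(D,J)\,a_m(k,J).
\end{equation}
There are exponentially many sets $U$, but the second part of the next lemma reduces them to arcs.

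\begin{lemma}
\label{lem:relax}
(i) The probability that relaxation to level $m$ takes $S$ steps, renews exactly $U$, and leaves given levels $v_i>m$ at all sites, is $[z^S]b_m(U)\prod_i\omega_i^U[v_i]$.
(ii) $b_m(U)$ is the product of $b_m(I)$ over the connected components $I$ of $U$.
(iii) We have
\begin{equation}
\label{eq:P}
P_M=[z^T]\sum_m\sum_{J\ni k}\sum_D b_{m-1}(D)\,h_m(D,J)\,c_m(k,J)\prod_{i\notin J}\omega_i^D[B,{>}m].
\end{equation}
\end{lemma}

\begin{proof}
(i) First relax to level $m-1$, renewing a set $D$. If $k$ does not then hold level $m$, nothing more happens. If it does, a single independent $m$-avalanche from $k$ completes the relaxation. Summing over the levels that this avalanche overwrites gives $h_m(D,J)$.

(ii) We use induction on $m$. If $k\notin U$, then $b_m=b_{m-1}$ on $U$ and on each of its components. Otherwise let $I$ be the component containing $k$. In Eq.~(\ref{eq:b}) the arc $J$ lies in $I$, and $D=(U\setminus I)\cup D'$ with $D'\cup J=I$. By induction $b_{m-1}(D)=b_{m-1}(U\setminus I)\,b_{m-1}(D')$, and clearly $h_m(D,J)=h_m(D',J)$. Hence $b_m(U)=b_{m-1}(U\setminus I)\,b_m(I)$. On the components of $U\setminus I$ we have $b_{m-1}=b_m$.

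(iii) Classify histories by the highest level $m$ selected in the first $T$ steps. Such a history consists of a relaxation to level $m-1$ that leaves level $m$ at $k$, followed by at least one step of an $m$-avalanche from $k$. Outside the set $J$ renewed by these last steps, the levels left by the relaxation survive. Now apply (i) and Lemma~\ref{lem:aval}(ii).
\end{proof}

\subsection{Parallel evaluation and sampling}

With the other indices fixed, each sum over $D$ in Eqs.~(\ref{eq:b}) and (\ref{eq:P}) has the form
\[
Z=\sum_Db_{m-1}(D)\prod_{i\in D}\alpha_i\prod_{i\notin D}\alpha'_i .
\]
The condition $D\cup J=U$ is imposed by setting suitable weights to zero. Number the sites $1,\dots,N$. Let $\gamma(i,i')=b_{m-1}(I)\prod_{l\in I}\alpha_l$, where $I$ is the possibly empty arc strictly between $i$ and $i'$, going upward around the ring. For $i'=i$ this arc is the ring without $i$. Define $Y(i,i)=\alpha'_i$ and
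\[
Y(i,i')=\sum_{i\leq l<i'}Y(i,l)\,\gamma(l,i')\,\alpha'_{i'}\qquad(i<i').
\]
Classifying $D$ by the first and last sites outside it, Lemma~\ref{lem:relax}(ii) gives
\begin{equation}
\label{eq:Z}
Z=b_{m-1}(\text{ring})\prod_i\alpha_i+\sum_{i\leq i'}Y(i,i')\,\gamma(i',i).
\end{equation}

Write Eqs.~(\ref{eq:a})--(\ref{eq:Z}) coefficient by coefficient up to $z^T$, keeping $b_m$ only for arcs. Expand factors such as $\mu_i[{>}m]$ as sums over single levels. The result is an arithmetic circuit for $P_M$ of size polynomial in $M$ and the input length. Each gate is specified by a bounded number of polynomially bounded indices, so the circuit can be constructed fast.

All the sums above are over disjoint cases. Each of the $n$ numbers contributes exactly one factor $\mu_i[v]$ or $\nu_i[v]$, either where it is overwritten or at the final time. Thus parse trees of nonzero weight correspond bijectively to rounded histories of positive probability that end in $B$, and weights are probabilities.

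Such a tree has polynomial size. It contains $T$ factors $a_0$ or $c_0$, one for each step, so it uses the second terms of Eqs.~(\ref{eq:a})--(\ref{eq:b}) at most $T$ times. A chain of first terms is no longer than the number of levels. At any one level its factors $b_m(I)$ belong to disjoint arcs, so there are at most $N$ of them. Each use of an equation adds polynomially many nodes.

\begin{proof}[Proof of Theorem~\ref{thm:one}(a)]
Use Lemma~\ref{lem:circuit} to compute $P_M$ for $M=1,\dots,n+1$ simultaneously. By (\ref{eq:interp}), interpolation gives $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(b)]
Take $M=n^2$ and draw a parse tree. Its steps are put in temporal order by sorting. The avalanches introduced in Eq.~(\ref{eq:b}) occur in order of level, and the one in Eq.~(\ref{eq:P}) is last. Within Eqs.~(\ref{eq:a}) and (\ref{eq:c}) the part with range $I$ precedes the part with range $J$. Each level in the tree is then assigned to the last earlier renewal of its site, or to the initial configuration if there is none. This yields a rounded history conditioned on $B$.

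Reject it if two of the $n$ numbers share a cell of an open class. Otherwise it has an order type $\sigma$. If $P(\sigma)$ is the probability of $\sigma$ in the original model, we obtain $\sigma$ with probability $P(\sigma)\rho(\sigma)/P_M$, where
\[
\rho(\sigma)=\prod_{\text{open classes}}\ \prod_{j<r}(1-j/M)\geq\tfrac12
\]
and $r$ counts the numbers in the class. Accept with probability $1/(2\rho(\sigma))$. The accepted order type has exactly the required conditional law. Real values are supplied by sorting independent uniform numbers in each class.

The acceptance probability is $P/(2P_M)$, so it remains to bound $P_M$. Given any rounded history, order the numbers that share a cell by their sites, and arbitrarily within one site. The resulting order type produces the same selections in the original model. The cells of $r$ numbers are weakly increasing in a prescribed order with probability $\frac1{r!}\prod_{j<r}(1+j/M)$. Summing over the order types that lead to $B$ gives $P_M\leq e^{1/2}P$. Each trial therefore succeeds with probability more than $1/4$.
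\end{proof}

\subsection{The stationary state}

We need a polynomial bound on the time taken to forget the initial configuration, and a crude one suffices. The differential inequality below is a version for the ring of the range-creation estimate of H\'enard~\cite{Henard}.

Return to the original model. Let $R(u)$ and $\bar S(u)$ be the mean size of the range and the mean duration at threshold $f=1-e^{-u}$. If $I$ and $J$ are independent ranges of avalanches from $0$, the hierarchical structure gives
\[
\bar S'=R\,\bar S,\qquad R'={\rm E}\sum_{j\in J}|(I+j)\setminus I|,\qquad \bar S(0)=1,\quad R(0)=3 .
\]
Let $\|j\|$ be the distance from $j$ to $0$. If $|I|\leq|J|\leq N/2$, then
\[
\sum_{j\in J}|(I+j)\setminus I|=\sum_{j\in J}\min(\|j\|,|I|)\geq\frac{|I|}{|J|}\Big\lfloor\frac{|J|^2}{4}\Big\rfloor\geq\frac29|I||J| .
\]
Let $u_0$ be the first $u$ for which $\Pr[|I|>N/2]\geq1/N$. For $u<u_0$, ranges of size at most $N/2$ contribute at least $R-1\geq2R/3$ to the mean. By the symmetry between $I$ and $J$,
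\[
R'\geq\tfrac19(2R/3)^2\geq R^2/21 .
\]
It follows that $u_0\leq7$ and that $\ln\bar S(u_0)=\int_0^{u_0}R\,du\leq21\ln N$.

Put $u_1=u_0+1/N$ and $f_1=1-e^{-u_1}$. Since $R\leq N$, we have $\bar S(u_1)\leq eN^{21}$. For $u\geq u_0$, reflection symmetry shows that an avalanche reaches at least $(N-1)/4$ sites to the right of its origin with probability at least $1/(2N)$. Attaching two such avalanches in succession at the right end of a range larger than $N/2$ covers the ring. Hence an $f_1$-avalanche covers the ring with probability at least a constant times $N^{-5}$.

Now start from any configuration and raise the threshold from $0$ to $u_1$. Each initial number starts at most one avalanche, and each renewed site starts avalanches at rate one. So all numbers exceed $f_1$ after a mean time of at most $N(1+u_1)\bar S(u_1)$. From then on the history is a sequence of $f_1$-avalanches that are independent up to rotation. Let $\tau$ be the time at which the first one to cover the ring ends. The values $x_i(\tau)$ are independent and uniform on $(f_1,1)$, whatever the initial configuration. By Wald's identity, ${\rm E}\,\tau\leq CN^{26}$ for an absolute integer constant $C$.

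\begin{proof}[Proof of Theorem~\ref{thm:one}(c)]
Let ${\cal P}$ be the transition kernel, $K=4CN^{26}$ and ${\cal Q}=K^{-1}\sum_{t<K}{\cal P}^t$. The numbers of visits to any set during $[0,K)$ and during $[\tau,\tau+K)$ differ by at most $\tau$. So every ${\cal Q}(x,\cdot)$ is within total variation distance $1/4$ of one fixed law, and ${\cal Q}$ contracts total variation by a factor of at least two. Thus $|{\cal Q}^\beta(x,B)-\pi(B)|\leq2^{-\beta}$ for any $x$. But ${\cal Q}^\beta(x,B)$ is a linear combination of the probabilities $\Pr[x(t)\in B]$ with $t<\beta K$. These are computed simultaneously by part (a). The weights are the coefficients of $(K^{-1}\sum_{t<K}z^t)^\beta$, which are also computable fast.
\end{proof}

\section{Hardness of the distribution in higher dimensions}
\label{sec:two}

In this section $d\geq2$ is fixed and the noise is random. All gadgets lie in the plane spanned by $e_1$ and $e_2$.

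\subsection{Marked configurations}

Let $H$ be a finite ordered set of sites in the plane, let $T$ be a time, and let $F$ and $\eta$ be small. Append to the order $T$ \emph{reservoir} sites, at distance more than $T+2$ from $H$ and from each other. All these sites are called \emph{marked}. Give them initial values in $(F,F+\eta)$ that increase with the order, and give every other site the value $1$. Take $L$ so large that nothing wraps around the torus in $T$ steps.

Except with probability at most $\Delta T\eta$, no noise value in the first $T$ steps lies in $[F,F+\eta]$. Up to this error we may treat all marked values as equal to $F$, with ties broken by the order. The marked sites are then visited in order. A site that has not yet been renewed \emph{fires}, meaning that it starts an $F$-avalanche, which ends before the next site is visited. The reservoir keeps this description valid until time $T$ and has no effect near $H$.

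Successive avalanches use fresh noise. We may therefore attach an independent $F$-avalanche to each marked site in advance, to be used if the site fires. An avalanche from $u$ lasts more than one step with probability $\ord(F)$ and more than two steps with probability $\ord(F^2)$. For each $e\in\St$, it has exactly two steps, the second at $u+e$, with probability $F+\ord(F^2)$.

Suppose first that all avalanches last one step. A site then fires exactly when none of its earlier marked neighbors has fired. This is the greedy rule for a maximal independent set, which is P-complete on general graphs~\cite{Cook}. Call a site even or odd according to the sum of its coordinates. An even site is TRUE if it fires, and an odd site is TRUE if it does not. Then an even site computes the AND of its earlier marked neighbors and an odd site computes their OR. An ordered path is a wire, wires may branch, and an even site with no earlier neighbor is the constant TRUE.

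The last site of a wire is read by a \emph{witness}, an unmarked site $k$ adjacent to it and to no other marked site. Almost surely $x_k(T)<1$ if and only if $k$ has been renewed.

On the square lattice every circuit of this kind is planar and monotone, and so can be evaluated in NC~\cite{Yang,DeKo}. Negation has to come from longer avalanches.

\subsection{A NOT gate made from noise}

The second step of an avalanche from an even site can overwrite another even site, so that one TRUE makes another FALSE. This event is rare, and it is no more likely than an error in a wire. We can nevertheless arrange that a TRUE input doubles the error rate of a wire, and then detect the doubling. The detection uses an OR of ANDs, in the manner of classical probability amplification~\cite{Valiant}.

Let $\lambda$ and $K$ be integers with $1\ll\lambda\ll K$, and put $F=K^{-2}$. The input wire arrives from the left at $(0,0)$ and continues up column $0$. It feeds $\lambda K4^\lambda$ \emph{detectors}, based at rows $r=0,8,16,\dots$. As shown in Fig.~\ref{fig:det}, each detector has three parts, ordered as listed and from left to right:
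\begin{itemize}
\item a lower rail $(i,r)$, $1\leq i\leq2K+1$;
\item $K$ teeth $(i,r+1)$, $i=3,5,\dots,2K+1$, which are even sites;
\item an upper rail $(i,r+3)$, $3\leq i\leq2K+4$, which begins with the constant TRUE.
\end{itemize}
The \emph{core} of a detector consists of its sites with $3\leq i\leq2K+1$. Its output is the value of $(2K+4,r+3)$.

\begin{figure}[h]
\begin{verbatim}
        i =   0  1  2  3  4  5  6  7  8  9 10 11
        r+3   f  .  .  U  U  U  U  U  u  u  u  a
        r+2   f  .  .  .  .  .  .  .  .  .  .  a
        r+1   f  .  .  T  .  T  .  T  .  .  .  a
        r     f  l  l  L  L  L  L  L  .  .  .  a
\end{verbatim}
\caption{One detector with $K=3$, showing the input column (f), lower rail (l), teeth (T), upper rail (u) and AND column (a). Capitals denote the core and dots denote unmarked sites.}
\label{fig:det}
\end{figure}

Divide the detectors into $4^\lambda$ groups of $\lambda K$ consecutive ones. In each group a wire runs up column $2K+5$ from the lowest upper rail to the highest. Its junctions $(2K+5,r+3)$ are even, so it computes the AND of the outputs of the group. From the highest junction it continues right to column $2K+8$. A last wire runs down that column from the top group to row $0$ and leaves to the right. Its junctions are odd, so it computes the OR of the groups. The gadget fits in a square of side $\Lambda=8\lambda K4^\lambda$.

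We \emph{truncate} the attached avalanches as follows. An avalanche is replaced by a single step if it starts at a core site and has more than two steps, or if it starts at any other site of $H$.

\begin{lemma}
\label{lem:not}
With truncated avalanches, for either value of the input, the gadget outputs the negation of the input except with probability $\ord((4/e^2)^\lambda)$.
\end{lemma}

\begin{proof}
Let $a\in\{0,1\}$ be the input. A truncated avalanche reaches distance at most two. Outside a given core, the only marked sites this close to it are $(1,r)$ and $(2,r)$, which have already been visited, and $(2K+2,r+3)$ and $(2K+3,r+3)$. So the detectors act independently given $a$, and the remaining wires and gates work without error.

If no core site of a detector has a two-step avalanche, the output is TRUE. Two or more have one with probability $\ord(K^2F^2)$. Suppose exactly one site $u$ has one, with second step at $u+e$. If $u$ is on the lower rail, the upper rail is out of reach. If $u$ is a tooth, it fires exactly when $a=1$, and it reaches the upper rail exactly when $e=e_2$. If $u$ is on the upper rail, it fires exactly when it is one of the $K$ even core sites there, and it changes the later part of the rail exactly when $e=e_1$. In both effective cases an even site of the upper rail is overwritten before its turn, and the output is FALSE. Hence
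\[
\Pr[\text{detector outputs FALSE}]=(1+a)KF+\ord(K^2F^2)=\frac{1+a}{K}+\ord(K^{-2}).
\]
A group is therefore TRUE with probability $e^{-(1+a)\lambda}(1+\ord(\lambda/K))$. If $a=1$, some group is TRUE with probability at most $2(4/e^2)^\lambda$. If $a=0$, no group is TRUE with probability at most $\exp(-\frac12(4/e)^\lambda)$.
\end{proof}

\subsection{P-hardness of sampling}

\begin{proof}[Proof of Theorem~\ref{thm:two}(a)]
CVP is P-complete for planar circuits made of AND gates, NOT gates and the constant TRUE~\cite{Gold}. We may assume the circuit is drawn on the square grid. To obtain such a drawing, place the gates of a general circuit along the diagonal, run each wire to the right and then upward, and replace each crossing by the planar crossover of Ref.~\onlinecite{Gold}. After refining the grid, each NOT gate lies on a straight piece of wire. Let $n$ be the number of grid points in the drawing, which we may assume is large.

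Magnify the drawing by $4\Lambda$. All gates and constants are then at even sites, and different wires are adjacent only where they join. Replace each NOT gate by a suitably rotated gadget. Let $H$ be the resulting set of sites, ordered along the flow of the circuit and as prescribed within the detectors. Let $k$ be a witness for the last site of the output wire, which is even. Put $T=2|H|$ and $\eta=1/(100\Delta T)$.

There are $\ord(n\Lambda K)$ core sites and $\ord(n\Lambda)$ other sites in $H$. The probability that truncation changes any avalanche is therefore
\[
\ord(n\Lambda KF^2+n\Lambda F)=\ord(n\lambda4^\lambda/K).
\]
By Lemma~\ref{lem:not}, some gadget fails on its correct input with probability $\ord(n(4/e^2)^\lambda)$. Choose $\lambda$ to be a large multiple of $\log n$, and then $K$ to be a large power of $n$. The total error, including $\Delta T\eta$, is less than $0.1$. When there is no error, all of $H$ has been visited by time $T$, and $k$ has been renewed exactly when the circuit outputs TRUE. The configuration has polynomial size and can be constructed fast.

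A sampler with total variation error at most $1/4$ would thus give the value of the circuit with probability at least $0.65$. Independent repetitions in parallel would put CVP in BPNC.
\end{proof}

\subsection{\#P-hardness of exact probabilities}

\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
Given $3q$ elements and a family of triples of them, let $X$ be the number of ways to cover the elements by $q$ disjoint triples. Computing $X$ is \#P-hard even when the incidence graph of elements and triples is planar~\cite{HMRS}. We may assume every element lies in some triple.

Replace each element by a binary tree of AND gates that collects its incident wires and has one output wire. Draw the resulting planar graph of maximum degree three on the grid and magnify it by $20$. A triple is now an even site $h$, its \emph{hub}, with three outgoing wires. If $-e$ is the unused direction at $h$, feed it from a constant TRUE at $h-2e$ through $h-e$. End each output wire at an odd site and give it a witness. Put
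\[
T=|H|+q,\qquad m=\Delta T,\qquad F=m^{-(q+1)}/10,\qquad \eta=F^{q+1}.
\]
Let $A$ be the event that all $3q$ witnesses have $x_k(T)<1$. As before, we first treat the marked values as equal to $F$.

Call a noise value \emph{low} if it is less than $F$. Call a step \emph{extra} if it is not the first step of its avalanche. Each extra step selects a different low value. An extra step \emph{spoils} an element if it is the first to renew the element's witness, or a marked site upstream of that witness. An unspoiled element outputs TRUE, so its last site does not fire and its witness is not renewed. A step spoils at most three elements. It spoils three only if it is within distance three of a hub, and they are then the elements of that triple.

Suppose that $A$ occurs and that at most $q$ of the $m$ noise values are low. Then there are exactly $q$ extra steps, and they spoil the triples of an exact cover. They lie near different hubs, so each is the second and last step of its avalanche. Near such a hub $h$ all values are TRUE until the extra step, so the avalanche starts at an even site. If that site is $h$ or a later one, then $h-2e$, $h$ and all the neighbors of $h$ have already been renewed, and three elements cannot be spoiled. So the avalanche starts at $h-2e$, and its second step is at $h-e$ and overwrites $h$.

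Conversely, take an exact cover and let precisely these $q$ extra steps occur. Every element then receives a FALSE, and $A$ holds. This history determines which $q$ of the $m$ noise values are low, and is determined by them. Consequently $X\leq m^q$ and
\[
\Pr[A,\text{ at most $q$ low values}]=XF^q(1-F)^{m-q}.
\]
More than $q$ values are low with probability at most $(mF)^{q+1}$. Restoring the error $m\eta$, we obtain
\[
\big|F^{-q}\Pr[A]-X\big|\leq XmF+m^{q+1}F+mF\leq0.3 .
\]
So $X$ is found by rounding. All numbers in the instance have polynomially many digits.
\end{proof}

\subsection{NP-hardness of the stationary state}

\begin{proof}[Proof of Theorem~\ref{thm:two}(c)]
For a set $W$ of $w$ points of the square lattice, let $\sigma$ be the least number of edges in a lattice tree containing $W$. Computing $\sigma$ is NP-hard, even for polynomially bounded coordinates~\cite{GaJo}. Magnifying $W$ by an integer multiplies $\sigma$ by that integer~\cite{Hanan}, so we may assume $\sigma$ is a multiple of $w+2$. Placing $W$ in a $d$-dimensional torus of sufficiently large polynomial side does not change $\sigma$, since a short tree can be lifted to $\mathbb{Z}^d$ and projected onto the plane. Call a number low if it is less than $F=2^{-N^2}$. Let $A$ be the event that all sites of $W$ are low.

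For an upper bound, run the stationary chain for $T=2N$ steps and suppose that $A$ holds at the end. We claim that at least $\sigma$ of the noise values are low. If every step selects a low number, at least $T-N\geq\sigma$ of these numbers came from the noise. Otherwise let $t_0$ be the last step that selects a number that is not low. No low number is present at time $t_0$. So the $T-1-t_0$ numbers selected later, and the $w$ final numbers on $W$, are distinct low noise values written from step $t_0$ on. Join the site of each to the equal or adjacent site whose selection wrote it. This gives a connected graph containing $W$ with at most $T-1-t_0+w$ edges, which proves the claim. Hence $\pi(A)\leq2^{2\Delta N}F^\sigma$.

For a lower bound, list the vertices $v_0,\dots,v_\sigma$ of an optimal tree so that each after the first is adjacent to an earlier one. Any $N$ steps without low noise remove all low numbers. By translation invariance, with stationary probability at least $(1-F)^{\Delta N}/N$ no number is low and $v_0$ is about to be selected. Consider the schedule that selects $v_0,\dots,v_\sigma$ in turn. For $j=1,\dots,\sigma$ list the last noise value that this schedule writes at $v_j$ before selecting $v_j$. Then list the last value it writes at each site of $W$. Require these $\sigma+w$ values to be low and increasing in the order listed, and require the other noise values of these steps not to be low. By induction on $j$ the dynamics follows the schedule, and $A$ holds at the end. Hence
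\[
\pi(A)\geq\frac{(1-F)^{2\Delta N}F^{\sigma+w}}{N\,(\sigma+w)!}.
\]

The two bounds show that $-N^{-2}\log_2\pi(A)$ lies between $\sigma-o(1)$ and $\sigma+w+o(1)$. Since $\sigma+w\leq2N$ and $\sigma$ is a multiple of $w+2$, the value of $\pi(A)$ to $\beta=3N^3$ binary digits determines $\sigma$.
\end{proof}

\section{Standard dynamics and P-completeness}
\label{sec:standard}

The reduction in Ref.~\onlinecite{MaLi} moves truth values through the lattice, and in one dimension they cannot cross. We transmit them through the step count. Whether a low number is still present decides which noise values are received by the sites selected after it, however far away those sites are.

\subsection{Gadgets}

Fix $\delta$ and $T_0$, and call a number \emph{low} if it is less than $\delta$. A site is low if its initial value is low. Say that a configuration and a noise sequence are \emph{$n$-adequate} if the following conditions hold.
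\begin{enumerate}
\item In steps $0,\dots,T_0$, any two low noise values are at least ten steps apart, and none is in the first ten steps.
\item At least $n$ steps $t<T_0$ are \emph{triggers}, meaning that $y_t(e_1)$ is low.
\item There are at least $3n$ pairs of low sites $u$, $u+2e_1$ with no other low site within distance two of either. We call $u$ a \emph{writer} and $u+2e_1$ its \emph{register}.
\item There are at least $T_0$ \emph{idle} sites, which are low and have no other low site within distance two.
\end{enumerate}

\begin{lemma}
\label{lem:program}
Given an $n$-adequate input and a NAND circuit with constant inputs and at most $n$ wires, a fast algorithm finds new low values for the low sites, a site $k$ and a time $T\leq T_0+1$ such that $x_k(T)<\delta$ if and only if the circuit outputs TRUE.
\end{lemma}

\begin{proof}
We shall arrange the low sites in a list. Their new values increase along the list and lie between $\delta$ and the largest low noise value of steps $0,\dots,T_0$. A low noise value is then selected in the step after it is written. By condition 1, this extra step writes nothing low. Call all other steps \emph{slots}, and number them $1,2,\dots$. This numbering depends only on the noise. Each slot selects the first site of the list that is still \emph{intact}, that is, not yet renewed.

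A slot, together with any extra step that follows it, reaches distance at most two. Writers will precede their registers in the list. So a writer or an idle site is never overwritten before its turn, and a register is overwritten before its turn exactly when its writer is selected at a trigger. Let $\tau_1<\tau_2<\cdots$ be the slot numbers of the triggers. By condition 1, $\tau_1>10$ and $\tau_{j+1}-\tau_j\geq9$.

We take each gate to be either a NAND with two inputs or the constant TRUE with none. Discard gates that do not lead to the output. Order the gates topologically, and number the wires in the order of the gates they leave, so that the last wire is the output. Give wire $j$ the trigger $\tau_j$ and three writers $w_{j,0},w_{j,1},w_{j,2}$, with registers $r_{j,0},r_{j,1},r_{j,2}$. We maintain the following invariant. If the gate that wire $j$ leaves has $\sigma$ TRUE inputs, then $r_{j,\sigma}$ is overwritten and the other two registers stay intact until their turn. Thus the wire is TRUE exactly when $r_{j,2}$ stays intact.

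The list has one block for each gate. Consider a gate with $p\in\{0,2\}$ inputs and last outgoing wire $j^*$, and suppose the earlier blocks have used $c$ slots. Its block has three parts:
\begin{itemize}
\item the registers $r_{i,2}$ of the incoming wires $i$;
\item $\tau_{j^*}-c$ further sites, with $w_{j,h}$ in position $\tau_j-c-h$ for each outgoing wire $j$ and $h=0,1,2$, and unused idle sites in the other positions;
\item the registers $r_{i,0}$ and $r_{i,1}$ of the incoming wires.
\end{itemize}
The first part uses $\sigma$ slots. So $w_{j,h}$ is selected in slot $\tau_j+\sigma-h$, which is a trigger exactly when $h=\sigma$. This establishes the invariant for the outgoing wires.

Each incoming wire has exactly two intact registers, so the third part uses $2p-\sigma$ slots. The block therefore ends at slot $\tau_{j^*}+2p$, whatever the truth values. Hence $c$ is known in advance for every block, and the blocks can be constructed simultaneously. The spacing of the triggers makes the positions of the writers positive and distinct. At most $T_0$ idle sites are used.

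Put all remaining low sites at the end of the list. Let $k$ be the register $r_{j,2}$ of the output wire $j$, and let $T$ be the time just after the extra step that follows its trigger. If the output is TRUE, then $k$ is intact and still low. If it is FALSE, then $k$ has just been renewed by a step that writes nothing low.
\end{proof}

\subsection{P-completeness near random inputs}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
(a) Direct simulation shows that the problem is in P. For hardness take $\delta=1/2$ and $T_0=10(n+1)$. Set $y_t(e_1)=0$ for $t=10,20,\dots,10n$, and set all other noise values to $1$. Place $3n$ pairs and $T_0$ idle sites, well separated, along the first axis, and give all other sites the value $1$. This input is $n$-adequate, so Lemma~\ref{lem:program} with $E=\delta$ reduces CVP to the problem.

(b) Let $\delta$ be the power of two with $N^{-1/2+\epsilon}\leq\delta<2N^{-1/2+\epsilon}$, and let $T_0=\lfloor\delta N/2\rfloor$. The random numbers may be truncated to any precision of at least $\log_2N$ binary digits, since this does not change which are low. Condition 1 fails with probability $\ord(\delta+\delta^3N)$, which tends to zero because $\epsilon<1/6$. The numbers of triggers, pairs and idle sites have means asymptotic to $\delta^2N/2$, $\delta^2N$ and $\delta N$, and $\delta^2N\geq N^{2\epsilon}$. Each is a sum of indicators, every one of which is independent of all but a bounded number of the others. Its variance is therefore at most a constant times its mean. By Chebyshev's inequality the input is $\lfloor N^\epsilon\rfloor$-adequate with probability tending to one. This event does not depend on the circuit. Lemma~\ref{lem:program} leaves the noise unchanged and moves each initial value by less than $\delta$.
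\end{proof}

\section{Conclusions}
\label{sec:conc}

The standard dynamics of the \BS model is P-complete in every dimension, but the distribution it generates is easy for $d=1$ and hard for $d\geq2$. P-completeness of a dynamics therefore does not determine the depth of the histories, even when the initial configuration is explicit and hard instances lie close to most random inputs. In one dimension the reduction of Sec.~\ref{sec:standard} depends on knowing in advance which noise values will arrive at which step. Averaging over the noise removes this channel between distant sites, and what remains factorizes over arcs.

For $d\geq2$ the initial configuration can hold a computation that the random dynamics carries out reliably. No reorganization of the dynamics avoids it. The reduction has polynomial size, so it also transfers polynomial lower bounds. If some problem in P needs randomized parallel time growing as a power of its size, on polynomially many processors, then so does sampling \BS histories from explicit configurations on the square lattice.

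The results have several limits. The configurations in Theorem~\ref{thm:two}(a) are designed, so there is no conflict with the polylogarithmic depth from uniformly random initial values proposed in Ref.~\onlinecite{MaLi}. Theorem~\ref{thm:one}(b) includes that case for $d=1$, and we have not treated it for $d\geq2$. Parts (b) and (c) of Theorem~\ref{thm:two} concern exponentially small probabilities. They rule out efficient general algorithms for the joint law unless ${\rm P}={\rm NP}$, but they say nothing about critical exponents. The processor counts in Sec.~\ref{sec:one} are polynomials of high degree. Finally, Theorem~\ref{thm:three}(b) chooses its perturbation after seeing the noise, so it is not a proof of average-case hardness. We do not know whether the standard dynamics can be followed in polylogarithmic time on unperturbed random inputs.

\end{document}
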